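# What a Continuum of Hidden Units Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous neural network replaces the sum over hidden units by an integral. It has finitely many parameters when its weights are a piecewise affine function of the unit's index. This article determines what such tanh networks can represent compactly. When the pieces are simplices, one continuous hidden layer is worth exactly two ordinary ones. The two models simulate each other to exponential precision with polynomial overhead, provided the second ordinary layer has polynomially bounded arguments. One ordinary layer is exponentially weaker, and three are strictly stronger. More finely, a piece of dimension $m$ is equivalent to a product of $m+1$ ordinary units. For the Euclidean norm we find the exact approximation exponent for every $m$, which shows that the affine networks of Le Roux and Bengio converge faster than ordinary networks with any activation function. When the pieces are cubes, one continuous layer simulates networks of every depth.

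## 1 Introduction

In (Le Roux and Bengio, 2007) the hidden layer of a network was indexed by a continuous variable:

$$f(x)=\beta+\int_{E\subset\mathbb R^m}a(u)\tanh[V(u)\cdot\tilde x]\,du, \tag{1}$$

where $\tilde x=(x,1)$. For a scalar index and a piecewise affine $V$, the integral has a closed form. The authors suggested that these *affine networks* are much more compact than ordinary ones, and supported this by comparing two upper bounds. They also proposed generating $V$ with a second network.

Most later theory treats (1) as a target to be approximated by finite networks (Siegel and Xu, 2024). Finitely parametrized continuous layers have recently returned as an architecture (Chewi, Rigollet and Yan, 2025). We know of no result that locates their expressive power, and this is our aim.

Inputs lie in $K=[-1,1]^d$. A *form* is a real affine function $\ell(x)=V\cdot\tilde x$, and $\|\ell\|=\sup_K|\ell|=\|V\|_1$. An affine $V$ on a simplex contributes to (1) a *piece of dimension $m$*,

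$$S(\ell_0,\dots,\ell_m)=\mathbb E\tanh\Big(\sum_{j=0}^m u_j\ell_j\Big), \tag{2}$$

where $u$ is uniform on $\{u_j\ge0,\ \sum u_j=1\}$. By the Hermite–Genocchi formula, this equals $m!\sum_jG(\ell_j)/\prod_{i\ne j}(\ell_j-\ell_i)$, with $G^{(m)}=\tanh$. A *simplex network* is a constant plus a linear combination of pieces.

Dimension 0 gives ordinary networks and dimension 1 gives affine networks. Le Roux and Bengio require a continuous $V$ and nonnegative output weights. Flipping signs and inserting pieces of weight zero achieves both, and at most doubles the number of pieces.

How should size be measured? If $\int|a|=\alpha$, sampling $h$ units from (1) gives an $L^2$ error of at most $\alpha/\sqrt h$ (Barron, 1993). An exponential gain at fixed accuracy therefore requires exponentially large output weights, and we charge for their number of digits.

- A network has *size at most $s$* if it has at most $s$ parameters, each of absolute value at most $2^s$.
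- An ordinary multilayer tanh network is *tame of size at most $s$* if, in addition, the argument of every unit beyond the first hidden layer stays in $[-s,s]$ on $K$. Networks with polynomially many, polynomially bounded weights are tame of polynomial size.
- A model *simulates* another if, for every $b$, each network of size at most $b$ in the second is within $2^{-b}$, uniformly on $K$, of a network of size $\operatorname{poly}(b)$ in the first.

Simulation is transitive. A similar notion was used to compare activation functions in (DasGupta and Schnitger, 1993). We write $\preceq$ for "is simulated by", $\equiv$ for mutual simulation, and $\prec$ when the converse simulation fails.

Let $\mathcal S$ denote simplex networks, and $\mathcal S_m$ those whose pieces have dimension at most $m$. Let $\mathcal T_L$ denote tame networks with at most $L$ hidden layers, and $\mathcal N$ all ordinary tanh networks. Section 4 adds networks $\mathcal B$ whose pieces are cubes and networks $\mathcal G$ whose weights are generated by a circuit. We prove, with no complexity-theoretic assumption, that

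$$\mathcal T_1=\mathcal S_0\prec\mathcal S_1\prec\mathcal S_2\prec\dots\prec\mathcal S\equiv\mathcal T_2\prec\mathcal T_3\preceq\mathcal N\preceq\mathcal B\equiv\mathcal G. \tag{3}$$

Throughout, $b\ge2$ is an integer, and a number is *moderate* if its absolute value is at most $2^{\operatorname{poly}(b)}$. Our lemmas give precision $2^{-b}$. Applying them with $\operatorname{poly}(b)$ in place of $b$ absorbs any moderate factor. Each construction has a bounded number of steps, and the precision of a step is chosen after the coefficients produced by earlier steps.

## 2 Simplex neural networks

### 2.1 Core idea

For one particular activation function, integrating over a simplex is the same as multiplying. Let $\kappa(t)=1/(1+it)$, so that $|\kappa|\le1$ on $\mathbb R$. The following identity is the parametrization of (Feynman, 1949).

**Lemma 1.** *For real $t_0,\dots,t_m$, and $u$ as in (2),*

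$$\mathbb E\,\kappa\Big(\sum_ju_jt_j\Big)^{m+1}=\prod_j\kappa(t_j). \tag{4}$$

*Proof.* The right side is $\int_{\mathbb R_+^{m+1}}\exp(-\sum_j y_j(1+it_j))\,dy$. Put $y=ru$. Lebesgue measure becomes $r^m\,dr/m!$ times the law of $u$, and integrating over $r$ gives the left side. □

Call a product $\prod_j\kappa(\ell_j)$ a *monomial*. A *Cauchy network* is the real part of a complex linear combination of monomials. We will compare both simplex networks and two-layer networks with Cauchy networks. For this we must exchange $\tanh$ and $\kappa^{m+1}$ on exponentially long intervals.

### 2.2 Changing the activation function

We use three standard facts.

- **Quadrature.** Suppose a function is analytic and bounded by $M$ on the disc of radius $r$ about the midpoint of a segment of length $r$. Then the $q$-point Gauss rule on the segment has error at most $4rM4^{-q}$. This follows by comparison with the Taylor polynomial of degree $2q-1$.
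- **Differences.** The $k$-th difference quotient of $\phi$ with step $\eta$ is within $k\eta\sup|\phi^{(k+1)}|$ of $\phi^{(k)}$. It amplifies errors in $\phi$ by at most $(2/\eta)^k$.
- **Bernstein's theorem.** A bounded analytic function on $|\operatorname{Im}\zeta|<1$ is within $CTe^{-cq/T}$, on $[-T,T]$ with $T\ge1$, of a polynomial of degree $q$ with coefficients $2^{O(q)}$.

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it extends analytically, with polynomial growth, to

$$\Omega=\{\zeta:|\operatorname{Im}\zeta|<1+\tfrac12|\operatorname{Re}\zeta|\}.$$

Polynomials, $\tanh t$, $e^{-t^2}$ and their products are admissible. The next lemma uses geometrically spaced poles, as in (Newman, 1964; Gopal and Trefethen, 2019). See (Telgarsky, 2017) for related uses in deep networks.

**Lemma 2.** *Fix an admissible $\psi$ and let $1\le k\le b$. On $[-2^b,2^b]$, $\psi$ is within $2^{-b}$ of a sum of $\operatorname{poly}(b)$ terms $c\,\kappa(at+a')^k$, with moderate $c\in\mathbb C$ and $a,a'\in\mathbb R$.*

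*Proof.* Let $G$ be the $(k-1)$-fold primitive of $\psi$ based at 0 in the star-shaped domain $\Omega$. Let $\Gamma$ be the boundary of the region

$$|\operatorname{Im}\zeta|\le\tfrac12+\tfrac14|\operatorname{Re}\zeta|,\qquad|\operatorname{Re}\zeta|\le2^{b+1}.$$

Cauchy's formula gives

$$\psi(t)=\frac{(k-1)!}{2\pi i}\oint_\Gamma\frac{G(\zeta)}{(\zeta-t)^k}\,d\zeta.$$

For an absolute $c_0>0$, the disc of radius $c_0|\zeta|$ about any $\zeta\in\Gamma$ lies in $\Omega$, at distance at least $c_0$ from $[-2^b,2^b]$. The integrand is moderate on these discs. Cut $\Gamma$ into $O(b)$ segments, each of length at most $c_0$ times the modulus of its midpoint. Quadrature yields $\operatorname{poly}(b)$ terms $c(\zeta-t)^{-k}$, with nodes and coefficients independent of $t$.

Move each node by at most $\eta$ so that $|\operatorname{Im}\zeta|\ge\eta$. This costs a moderate multiple of $\eta$, so we can take $1/\eta$ moderate. Finally, for $\zeta=p+iq$ we have $(\zeta-t)^{-1}=\kappa((t-p)/q)/(iq)$. □

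**Lemma 3.** *On $[-2^b,2^b]$, each of $\log(1+it)$ and $\kappa(t)^k$, $1\le k\le b$, is within $2^{-b}$ of a constant plus $\operatorname{poly}(b)$ terms $c\tanh(at+a')$. All coefficients are moderate, with $c\in\mathbb C$ and $a,a'\in\mathbb R$.*

*Proof.* Let $\Phi(t)=\int_0^te^{-y^2}dy$. Then

$$\Phi(t)=\int_{\mathbb R}\tanh(t-y)\,w(y)\,dy,\qquad w(y)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-(y+i\theta)^2}d\theta.$$

Indeed, both sides are odd and their derivatives have the same Fourier transform. The transform of $\tanh'$ is $\pi\xi/\sinh(\pi\xi/2)$, and that of $w$ is the transform of $e^{-y^2}$ divided by this factor.

For $|\operatorname{Im}y|\le1$, the integrand is analytic and $O(e^{-(\operatorname{Re}y)^2})$, uniformly in real $t$. Truncation and quadrature therefore approximate $\Phi$ in the required way on all of $\mathbb R$. A difference quotient does the same for $\Phi'$.

Differentiating in $t$ verifies that

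$$\log(1+it)=\int_0^\infty e^{-y^2}\Big[\frac{1-\Phi'(yt)}{y}+2i\,\Phi(yt)\Big]dy.$$

For $|t|\le2^b$, this integrand is analytic and $O(2^b|e^{-y^2}|)$ in the sector $|\arg y|\le\pi/8$. Restrict the integral to $[c_12^{-2b},C_1b]$, cut this range into $O(b)$ geometrically growing segments, and apply quadrature. Then substitute the approximations of $\Phi$ and $\Phi'$. This treats the logarithm.

Its $k$-th derivative is $-(-i)^k(k-1)!\,\kappa^k$, so difference quotients treat $\kappa^k$. □

The last tool is a version of the familiar emulation of polynomials (Mhaskar, 1996).

**Lemma 4.** *Let $P$ be a real polynomial in $p\le b$ variables, of degree at most $q\le b$ in each, with coefficients bounded by $2^b$. On $[-2^b,2^b]^p$, it is within $2^{-b}$ of a one-hidden-layer network with $(q+1)^p$ units. The parameters are moderate and the arguments of the units are bounded by $\operatorname{poly}(b)$.*

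*Proof.* Replace each variable $y_j$ by $(e^{\eta y_j}-1)/\eta$, with $1/\eta$ moderate and large enough. Expanding gives a combination of the exponentials $e^{\eta\nu\cdot y}$, $\nu\in\{0,\dots,q\}^p$, whose exponents lie in $[-1,1]$. Now use

$$\Big|e^t-\frac{e^B}2\Big(1+\tanh\frac{t-B}2\Big)\Big|\le e^{2t-B}$$

with $B=\operatorname{poly}(b)$. □

### 2.3 Pieces versus products

**Lemma 5.** *Let $m<b$ and $\|\ell_j\|\le2^b$. Up to an error $2^{-b}$ on $K$, and with moderate parameters:*

- *the piece $S(\ell_0,\dots,\ell_m)$ is a combination of $\operatorname{poly}(b)$ monomials with $m+1$ factors;*
- *the monomial $\prod_{j=0}^m\kappa(\ell_j)$ is a constant plus a complex combination of $\operatorname{poly}(b)$ pieces of dimension $m$.*

*In particular, simplex networks and Cauchy networks simulate each other.*

*Proof.* The number $t=\sum u_j\ell_j(x)$ lies in $[-2^b,2^b]$, and $at+a'=\sum u_j(a\ell_j(x)+a')$. For the first claim, insert Lemma 2 with $\psi=\tanh$ and $k=m+1$ into (2), and apply (4) to each term. For the second, insert Lemma 3 into the left side of (4). Taking real parts gives the last assertion. □

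**Theorem 1.** *Fix $m$ and admissible functions $\psi_0,\dots,\psi_m$, and let $\|\ell_j\|\le2^b$. Up to an error $2^{-b}$ on $K$, and with moderate parameters:*

- *the product $\prod_j\psi_j(\ell_j)$ is a simplex network with $\operatorname{poly}(b)$ pieces of dimension $m$;*
- *the piece $S(\ell_0,\dots,\ell_m)$ is a combination of $\operatorname{poly}(b)$ products of at most $m+1$ ordinary tanh units.*

*The polynomial bounds do not depend on $d$.*

*Proof.* For the first claim, apply Lemma 2 with $k=1$ to each factor, expand the product into $\operatorname{poly}(b)^{m+1}$ monomials, and use Lemma 5. For the second, use Lemma 5, apply Lemma 3 to each factor of each monomial, and expand. In both cases take real parts. □

Up to factors polylogarithmic in the weights and the inverse error, an affine network is thus a gated network $\sum_i a_i\tanh(\ell_i)\tanh(\ell_i')$. One consequence is that affine networks in the plane match finite elements on arbitrary triangulations, however thin the triangles.

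**Corollary 1.** *Fix $d$ and $r$. Let $f=\sum_{i\le N}p_i1_{T_i}$, where each $T_i\subset K$ is a simplex and $p_i$ is a polynomial of degree at most $r$, bounded by 1 on $T_i$. For $\varepsilon\le1/2$, $f$ is within $\varepsilon$ in $L^2(K)$ of a network with $N\operatorname{polylog}(N/\varepsilon)$ pieces of dimension $d-1$.*

*Proof.* We approximate each term $p1_T$ within $\delta=\varepsilon/N$. If $T$ has volume at most $\delta^2$, discard it. Otherwise its barycentric coordinates $\lambda_0,\dots,\lambda_d$ satisfy $\|\lambda_j\|\le C\delta^{-2}$ and $|\nabla\lambda_j|\ge c$.

At every point some $\lambda_j$ is positive, so $\prod_j(1-1_{\lambda_j>0})=0$. Expanding this identity writes $1_T$, almost everywhere, as a signed sum of products of at most $d$ indicators. For each product, choose $d$ of the $\lambda_j$ that include those occurring in it, and expand $p$ in these coordinates. The coefficients are bounded in terms of $d$ and $r$.

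Replace $1_{\lambda>0}$ by $(1+\tanh R\lambda)/2$ with $R=\delta^{-C'}$. This leaves a bounded number of products of $d$ admissible functions of the forms $R\lambda_j$, and Theorem 1 applies. □

### 2.4 One integral versus one layer

The expansion in Theorem 1 is exponential in $m$. To avoid it we borrow from arithmetic circuits, where powers of sums are traded for sums of products (Saxena, 2008; Gupta et al., 2016; Kumar, 2020). The obstacle is that our monomials have only denominators. The next lemma supplies numerators, by combining roots of unity with Ben-Or's interpolation trick (see Shpilka and Wigderson, 2001).

**Lemma 6.** *Let $n\le b$ and $\mu_j=\zeta_j+i\ell_j$, where $\zeta_j\in\mathbb C$ and $|\zeta_j|,\|\ell_j\|\le2^b$. Then $\prod_{j=1}^n\mu_j$ is within $2^{-b}$ on $K$ of a complex combination of monomials of size $\operatorname{poly}(b)$.*

*Proof.* The polynomial $Q(z)=\prod_j(1-z\mu_j)$ has degree at most $n$, so

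$$\prod_j\mu_j=\frac1{n!\,\eta^n}\sum_{k=0}^n(-1)^k\binom nkQ(k\eta). \tag{5}$$

Here $Q(0)=1$. For $z=k\eta>0$ and $N=2n+1$, write

$$1-z\mu_j=\big(1-(z\mu_j)^N\big)\prod_{\omega^N=1,\ \omega\ne1}(1-\omega z\mu_j)^{-1}.$$

Dropping all the factors $1-(z\mu_j)^N$ changes (5) by at most a moderate multiple of $\eta^{N-n}$. This is below $2^{-b}$ for a moderate $1/\eta$.

Next, $1-\omega z\mu_j=-\omega z(\theta+i\ell_j)$ with $\theta=\zeta_j-1/(\omega z)$. Since $N$ is odd, $|\operatorname{Re}\omega|\ge1/N$. Hence $|\operatorname{Re}\theta|\ge1/(Nn\eta)-2^b\ge1$ for small $\eta$. Each remaining factor is therefore a moderate multiple of $\kappa((\ell_j+\operatorname{Im}\theta)/\operatorname{Re}\theta)$. □

**Theorem 2.** *Simplex networks and tame networks with two hidden layers simulate each other.*

*Proof.* By Lemma 5 we may replace simplex networks by Cauchy networks.

Take a Cauchy network of size at most $b$. Each of its terms is

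$$\operatorname{Re}\big(c\,e^{-y_1-iy_2}\big),\qquad y_1+iy_2=\sum_j\log(1+i\ell_j),$$

and $|y_1|,|y_2|\le\operatorname{poly}(b)$ on $K$. On this range we may replace the exponential by a Taylor polynomial of degree $\operatorname{poly}(b)$. Lemma 4, with $p=2$, implements that polynomial by a second hidden layer whose arguments are bounded by $\operatorname{poly}(b)$. Lemma 3 implements $y_1$ and $y_2$ by a first hidden layer. Summing over the terms gives a tame network of size $\operatorname{poly}(b)$.

Conversely, take a second-layer unit $\tanh y$ of a tame network of size at most $b$. Here

$$y=c_0+\sum_jc_j\tanh\ell_j,\qquad|y|\le b\ \text{ on }K.$$

By Bernstein's theorem we may replace $\tanh y$ by $P(y)$, where $P$ has degree $\operatorname{poly}(b)$ and moderate coefficients. Its Lipschitz constant on the complex disc of radius $b+1$ is moderate.

By Lemma 2 and $\kappa(0)=1$, we may then replace $y$ by a sum $\sum_\nu\gamma_\nu\kappa(\lambda_\nu)$ of $\operatorname{poly}(b)$ terms, where the $\lambda_\nu$ are forms. Put

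$$M=\prod_\nu\big(1+\eta\gamma_\nu\kappa(\lambda_\nu)\big).$$

If $\eta\sum|\gamma_\nu|\le1$, then $(M-1)/\eta$ differs from that sum by at most $\eta(\sum|\gamma_\nu|)^2$. So, for a moderate $1/\eta$, the unit is approximated by $P((M-1)/\eta)$. This is a combination, with moderate coefficients, of the powers

$$M^k=\prod_\nu(1+\eta\gamma_\nu+i\lambda_\nu)^k\ \prod_\nu\kappa(\lambda_\nu)^k,\qquad k\le\deg P.$$

The second product is a single monomial, of modulus at most 1. Lemma 6 approximates the first product by a combination of monomials of polynomial size. A product of two monomials is a monomial, so summing over $k$ and over the units, and taking real parts, gives a Cauchy network of size $\operatorname{poly}(b)$. □

#### 2.4.1 Can tameness be dropped?

It cannot. By Lemma 4, the planar function $f(x)=\tanh(2^b(|x|^2-\frac14))$ is within $2^{-b}$ of a two-hidden-layer network of size $\operatorname{poly}(b)$. Suppose a Cauchy network $F$ of size $N$ is within $1/8$ of $f$.

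The $\delta$-neighborhood of a line meets the circle $|x|=1/2$ in length $O(\sqrt\delta)$. So some $x_0$ on this circle is at distance at least $\delta=c/N^2$ from every line $\ell=0$ occurring in $F$. For complex $|z|\le\delta$, we then have $|1\pm i\ell((1+z)x_0)|\ge1/2$. Thus $F((1+z)x_0)$ extends analytically to this disc and is bounded by $2^{O(N)}$.

On $[-\delta/2,\delta/2]$ it is therefore within $1/8$ of a polynomial of degree $O(N)$. That polynomial is within $1/4$ of $f((1+z)x_0)$, so Markov's inequality bounds its slope by $O(N^4)$. Since $f$ passes from nearly $-1$ to nearly $1$ over a distance $O(2^{-b})$, we get $N\ge c2^{b/4}$.

## 3 Lower bounds

Two questions remain about simplex networks:

- does every additional dimension of the index add power?
- could the integral also replace a third hidden layer?

### 3.1 Radial functions

In Sections 3.1 and 3.2, $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability on the unit ball. A piece of dimension $m$ depends only on the projection of $x$ onto a subspace of dimension at most $m+1$. We use nothing else about it, so the lower bounds hold for arbitrary weights and any locally bounded activation function.

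Radial functions are known to be hard for ordinary networks (Konovalov, Leviatan and Maiorov, 2008; Eldan and Shamir, 2016). Worst-case rates for sums of functions of several forms are given in (Geuchen et al., 2024). We need a bound for individual functions that is explicit in all dimensions.

Following (Petrushev, 1998), let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal on the ball to all polynomials of degree less than $k$. Let $f_k$ be the projection of $f$ onto $\mathcal V_k$, and put $N_p(l)=\binom{l+p-1}{p-1}$.

**Lemma 7.** *Let $f$ be radial. Let $F$ be a sum of $h$ square-integrable functions, the $i$-th depending only on the projection onto a subspace $E_i$ of dimension at most $p$. Then*

$$\|f-F\|_2^2\ge\sum_{l\ge1}\|f_{2l}\|_2^2\Big(1-h\frac{N_p(l)}{N_d(l)}\Big)_+. \tag{6}$$

*Proof.* For $Y\in\mathcal V_k$, the polynomial $x\cdot\nabla Y-kY$ has degree less than $k$. The divergence theorem applied to $xY^2$ thus gives $\int_{\rm sphere}Y^2=(d+2k)\int_{\rm ball}Y^2$ for the unnormalized measures. So restriction to the sphere preserves angles in $\mathcal V_k$. By parity and a dimension count, its image consists of the restrictions of all homogeneous polynomials of degree $k$.

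The uniform law on the ball is the projection of the uniform law on the sphere of $\mathbb R^{d+2}$. On that sphere, $Y$ is a spherical harmonic of degree $k$. Indeed, averaging a polynomial of lower degree over rotations of the last two coordinates gives a polynomial of lower degree in $x$, to which $Y$ is orthogonal.

By the Funk–Hecke formula, $\langle Y,\phi(v\cdot x)\rangle$ is then a multiple of $Y(v)$ for every unit vector $v\in\mathbb R^d$. If $Y$ vanishes on the unit sphere of $E_i$, it is orthogonal to all powers $(v\cdot x)^j$ with $v\in E_i$. By density it is orthogonal to the $i$-th term of $F$.

The homogeneous polynomials of degree $l$ that vanish on every $E_i$ form a space of dimension $J\ge N_d(l)-hN_p(l)$. Suppose $J>0$. Take an orthonormal basis $q_1,\dots,q_J$ for the uniform probability on the sphere, and let $P=\sum q_j^2$.

The same sum over a basis of all homogeneous polynomials of degree $l$ is rotation invariant, and so equals $N_d(l)$ on the sphere. Hence $0\le P\le N_d(l)$, $\mathbb EP=J$ and $\mathbb EP^2\le JN_d(l)$.

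Let $Y_l\in\mathcal V_{2l}$ restrict to $P$. It is orthogonal to $F$. Since $f_{2l}$ is constant on the sphere,

$$\frac{\langle f-F,Y_l\rangle^2}{\|Y_l\|_2^2}=\|f_{2l}\|_2^2\,\frac{(\mathbb EP)^2}{\mathbb EP^2}\ge\|f_{2l}\|_2^2\,\frac J{N_d(l)}.$$

Bessel's inequality completes the proof. □

### 3.2 What each dimension of the index buys

Our test function is the Euclidean norm $|x|$, from which the sign kernel of Le Roux and Bengio is built. Let $e_m(h)$ be its distance in $\|\cdot\|_2$ to the networks with $h$ pieces of dimension at most $m$.

**Theorem 3.** *Let $d\ge2$ and $h\ge2$. With constants depending only on $d$,*

$$c\,h^{-\frac{d+2}{2(d-1-m)}}\le e_m(h)\le C\,h^{-\frac{d+2}{2(d-1-m)}}(\log h)^C\qquad(0\le m\le d-2),$$

*and $e_{d-1}(h)\le C\exp(-ch^c)$. Moreover, $\mathcal S_{m-1}\prec\mathcal S_m$ for every $m\ge1$.*

*Proof.* We start with the lower bound. Put $\rho=|x|^2$ and $\gamma=d/2-1$. The radial element of $\mathcal V_{2l}$ that equals 1 on the sphere is

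$$R_l=\frac{\rho^{-\gamma}}{l!}\frac{d^l}{d\rho^l}\big[\rho^{l+\gamma}(\rho-1)^l\big].$$

The divergence identity above gives $\|R_l\|_2^2=d/(d+4l)$. Integrating by parts $l$ times,

$$\Big|\int_0^1\rho^{1/2}R_l\,\rho^\gamma\,d\rho\Big|=\Big|\binom{1/2}l\Big|\int_0^1\rho^{\gamma+1/2}(1-\rho)^l\,d\rho\asymp l^{-2-d/2}.$$

So $f=|x|$ has $\|f_{2l}\|_2^2\asymp l^{-d-3}$. Apply (6) with $p=m+1$, absorbing the output bias into one piece. The bracket is at least $1/2$ for $l\ge Ch^{1/(d-1-m)}$, and summing over these $l$ gives the bound.

For the upper bounds, let $m\le d-1$, $D\ge2$ and $b=\lceil(d+2)\log_2D\rceil$. We start from

$$|x|=\pi^{-1/2}\int_0^\infty\big(1-e^{-t^2|x|^2}\big)t^{-2}\,dt.$$

On the ball, the range $t<2^{-b}$ contributes at most $2^{-b}$. The range $t>D$ contributes a constant plus a function of norm $O(D^{-1-d/2})$. The integrand is bounded by 1 for $|\arg t|\le\pi/4$. Quadrature on geometrically growing segments therefore reduces the middle range to a constant and $\operatorname{poly}(b)$ Gaussians $e^{-t^2|x|^2}$, with $t\le D$ and moderate coefficients.

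Let $n=d-m$, and let $x'$ consist of the last $n$ coordinates. Put $\psi(y)=\mathbb E\cos(|\xi|y)$ with $\xi\sim N(0,2I_n)$. For $v$ uniform on the unit sphere of $\mathbb R^n$,

$$e^{-t^2|x|^2}=\prod_{j\le m}e^{-t^2x_j^2}\cdot\mathbb E_v\,\psi(t\,v\cdot x'). \tag{7}$$

The function $\psi$ is even and is a multiple of $\sum_\pm\int_0^\infty r^{n-1}e^{-r^2/4\pm iry}dr$. Rotating the two rays to $\arg r=\pm\arctan\frac12$ shows that it is bounded on the right half of $\Omega$. It is thus admissible.

By Bernstein's theorem, $\psi(t\,v\cdot x')$ is approximated to the required precision by a polynomial in $v$ of degree $D\operatorname{poly}(b)$. By Carathéodory's theorem, there is a cubature rule on the sphere, exact to this degree, with positive weights and $D^{n-1}\operatorname{poly}(b)$ nodes. It turns (7) into that many products of $m+1$ admissible functions of forms.

Theorem 1 now gives error $O(D^{-1-d/2})$ with $D^{d-1-m}\operatorname{poly}(\log D)$ pieces and moderate parameters. This proves both upper bounds.

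Finally, take $d=m+1$. Error $2^{-b}$ is reached in $\mathcal S_m$ with size $\operatorname{poly}(b)$, whereas $\mathcal S_{m-1}$ needs $2^{\Omega(b)}$ pieces. □

In $\mathbb R^3$, affine networks thus reach the rate $h^{-5/2}$ up to logarithms, while no ordinary one-hidden-layer network does better than $h^{-5/4}$. In the plane the comparison is $\exp(-ch^c)$ against $h^{-2}$. In high dimension an exponential gap appears even at constant accuracy.

**Theorem 4.** *The function $f(x)=\cos(d^8|x|^2)$ is within $2^{-d}$ on $K$ of a simplex network of size $\operatorname{poly}(d)$. For large $d$, every network $F$ with at most $2^{d-m-2}$ pieces of dimension at most $m\le d-2$ has $\|f-F\|_2^2\ge1/5$.*

*Proof.* Apply Lemma 4 to the squares $x_j^2$ and to a Taylor polynomial of the cosine. This gives a tame two-hidden-layer network, and Theorem 2 proves the first claim.

Let $P(r)$ be a polynomial of degree less than $2d$ in $r=|x|$, with $\|P\|_2=1$. Then $q(r)=d\,r^{d-1}P(r)$ has degree less than $3d$, and $\int_0^1|q|\le1$. Nikolskii's inequality gives $\sup_{[0,1]}|q|=O(d^2)$, so the total variation of $q$ is $O(d^3)$.

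The primitive of $\cos(d^8r^2)$ is $O(d^{-4})$, so integration by parts gives $\langle f,P\rangle=O(1/d)$. The same estimate with doubled frequency gives $\|f\|_2^2=\frac12+O(1/d)$. Hence $\sum_{l\ge d}\|f_{2l}\|_2^2=\frac12+O(1/d)$.

For $l\ge d$ we have

$$\frac{N_d(l)}{N_{m+1}(l)}=\prod_{j=m+1}^{d-1}\frac{l+j}j\ge2^{d-1-m}.$$

The bracket in (6) is therefore at least $1/2$ for these $l$, and the claim follows. □

### 3.3 Could the integral replace a third layer?

Counting forms no longer helps, since a piece may depend on all of $x$. We use instead the relative rank method of (Limaye, Srinivasan and Tavenas, 2021), with a polynomial modeled on their depth hierarchy. Their method concerns exact computation. To apply it to approximation, we find a point at which a small error also has small derivatives.

**Theorem 5.** *There is an absolute $c>0$ with the following property. For each integer $a\ge2$, there are a constant $C_a$ and, for arbitrarily large $d$, a function $f$ on $[-1,1]^d$ such that:*

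- *for every fixed $C$, $f$ is within $d^{-C}$ of a tame three-hidden-layer network of size $O_{a,C}(d^2)$;*
- *every simplex network within $d^{-C_a}$ of $f$ has size at least $d^{ca}$.*

*In particular, $\mathcal S\prec\mathcal T_3$.*

*Proof.* Let $n$ be large, let $[n]=\{1,\dots,n\}$, and set

$$P=\sum_{\tau\in[n]^a}z_\tau\prod_{j=1}^a\Big(\sum_{\sigma\in[n]^a}v_{j,\sigma}\,w_{j,\sigma,\tau_j}\Big).$$

Let $f$ be the product of $a$ copies of $P$ on disjoint variables. Each copy has $a+1$ *row groups* $z,v_1,\dots,v_a$ of $n^a$ variables each, and $a$ *column groups* $w_1,\dots,w_a$ of $n^{a+1}$ variables each. In all there are $k=a(2a+1)$ groups, and $d\asymp_a n^{a+1}$.

The formula for $f$ has three levels of products, once each $z_\tau$ is passed through the first level as a product with one factor. There are $O_a(d)$ products, each with at most $a+1$ factors, and all intermediate values are bounded by $d^{O_a(1)}$. Lemma 4, with $b=O_{a,C}(\log d)$, replaces each product by at most $2^{a+1}$ units. This proves the first claim.

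For a smooth $g$, let $\mathbf M_g(x)$ be the matrix of its $k$-th order derivatives taken in one variable from each group. Rows are indexed by the choices in the row groups, and columns by the choices in the column groups. It is square, of order $D=n^{a^2(a+1)}$.

For each copy of $P$, the row $(\tau,\sigma_1,\dots,\sigma_a)$ meets exactly one monomial, in the column $((\sigma_j,\tau_j))_j$. So $\mathbf M_f$ is a constant permutation matrix.

Let $F$ be a Cauchy network of size $N\le n^{a^2}$ with $|F-f|\le\varepsilon=2d^{-C_a}$ on $K$.

*Step 1: $\mathbf M_F$ is invertible somewhere.* The error $F-f$ is a rational function. Its denominator is $\prod(1+\ell^2)$, taken over the at most $N$ forms of $F$. Let $g$ be any of its partial derivatives of order at most $k$. On a line parallel to an axis, $g$ is either constant or takes each value at most $H=3N(k+1)$ times. Along such a line, $\int|\partial_ig|\,1_{|g|\le\lambda}\le2H\lambda$. For uniform $x\in K$, it follows that

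$$\Pr\big(|g|\le\lambda,\ |\partial_ig|>H\lambda/\delta\big)\le\delta.$$

Apply this at each of the $k$ differentiations. A given entry of $\mathbf M_{F-f}(x)$ exceeds $\varepsilon(H/\delta)^k$ in absolute value with probability at most $k\delta$. With $\delta=1/(2kD^2)$, there is a point $x$ where no entry does. For $C_a$ large enough, $\varepsilon(H/\delta)^k<1/D$. The error matrix then has operator norm less than 1, so $\mathbf M_F(x)$ is invertible.

*Step 2: $\mathbf M_F$ has small rank everywhere.* Define the relative rank of a matrix as its rank divided by the geometric mean of its two dimensions. It is at most 1, subadditive, and multiplicative under Kronecker products.

The function $F$ is a combination of at most $2N$ exponentials $e^\phi$, where $\phi$ is a sum of at most $N$ functions $-\log(1\pm i\ell)$. By the chain rule,

$$\mathbf M_{e^\phi}=e^\phi\sum_\pi\bigotimes_{B\in\pi}\mathbf M^B_\phi.$$

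Here $\pi$ runs over the at most $k^k$ partitions of the groups, and $\mathbf M^B_\phi$ holds the derivatives of $\phi$ in the groups of $B$. A function of one form contributes rank at most one, so $\mathbf M^B_\phi$ has rank at most $N$. If $B$ has $i$ row groups and $j$ column groups, this matrix is $n^{ai}\times n^{(a+1)j}$.

If some block has $|B|>a/2$, its relative rank is at most $Nn^{-a^2/4}$, and so is that of the Kronecker product.

Otherwise every block satisfies $|ai-(a+1)j|\ge|B|/2$. Indeed, this quantity equals $j$ when $i=j$, and is at least $a-j\ge a/2$ when $i\ne j$. The shape of each block then bounds its relative rank by $n^{-|B|/4}$. The Kronecker product has relative rank at most $n^{-k/4}\le n^{-a^2/4}$.

Together, the two steps give $1\le2k^kN^2n^{-a^2/4}$. So every Cauchy network within $\varepsilon$ of $f$ has size at least $c_an^{a^2/8}\ge c_a'd^{a/12}$. The polynomial in Lemma 5 is absolute, so the second claim follows. Since $a$ is arbitrary, no polynomial overhead can simulate $\mathcal T_3$. □

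## 4 Box neural networks

An interval can also be generalized to a cube. A *box network* is a constant plus a combination of pieces

$$\int_{[0,1]^m}\tanh\Big(\ell_0+\sum_{j=1}^mu_j\ell_j\Big)du.$$

We compare box networks with the weight generation proposed by Le Roux and Bengio, an idea now known through hypernetworks (Ha, Dai and Le, 2017). A *generated network* of size at most $s$ is

$$\beta+\alpha\sum_{y\in\{0,1\}^n}\tanh[V(y)\cdot\tilde x], \tag{8}$$

where $|\alpha|,|\beta|\le2^s$ and $V(y)$ is computed in fixed-point binary by a NAND circuit with at most $s$ inputs, gates and outputs. We use two's complement, so that $V(y)$ is linear in the output bits.

An affine map on a cube turns out to do everything such a circuit can. The encoding below adapts the knapsack argument of (Dyer and Frieze, 1988) for the hardness of computing volumes.

**Theorem 6.** *Box networks and generated networks simulate each other. Both simulate ordinary tanh networks of arbitrary depth, tame or not.*

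*Proof.* We first show $\mathcal G\preceq\mathcal B$. Introduce a binary variable for each input and each gate of the circuit. A gate $r=\operatorname{NAND}(p,q)$ is expressed by the equation $p+q+2r-2-e=0$, with a new binary variable $e$. For every variable, add its complement, together with the equation saying that the two sum to 1.

We obtain equations $A_i(z)=0$ in $N$ binary variables. Their solutions correspond bijectively to the indices $y$, and each solution has exactly $N/2$ ones. Put

$$A(z)=\sum_i10^iA_i(z)=a_0+\sum_ja_jz_j.$$

The coefficients and values of each $A_i$ are integers of absolute value at most 3. Hence $A(z)=0$ exactly at the solutions, and $a_1,\dots,a_N$ are nonzero integers. At a solution, $V(y)\cdot\tilde x=\sum_jz_j\lambda_j(x)$ for fixed forms $\lambda_j$, and $T=1+\sum\|\lambda_j\|$ is moderate.

For a moderate $R\gg T$, let

$$G(t)=\tanh t-\tanh(t/R),\qquad\ell_0=R^2a_0,\qquad\ell_j=R^2a_j+\lambda_j.$$

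Applying the fundamental theorem of calculus $N$ times gives

$$\sum_{z\in\{0,1\}^N}(-1)^{N-|z|}G\Big(\ell_0+\sum z_j\ell_j\Big)=\ell_1\cdots\ell_N\int_{[0,1]^N}G^{(N)}\Big(\ell_0+\sum u_j\ell_j\Big)du. \tag{9}$$

If $A(z)\ne0$, the argument of $G$ has absolute value at least $R^2/2$, so the term is at most $2e^{-R}$ in absolute value. If $A(z)=0$, the term is within $T/R$ of $(-1)^{N/2}\tanh[V(y)\cdot\tilde x]$. Up to a fixed sign and an error $O(2^NT/R)$, the left side of (9) is thus the sum in (8).

On the right, replace $\ell_1\cdots\ell_N$ by the constant $\prod_jR^2a_j$. This multiplies (9), which is bounded by $2^N$, by $1+O(T/R^2)$. Choose $R$ to make both errors small enough. Then replace $G^{(N)}$ by a difference quotient, which is possible because $G^{(N+1)}$ is moderate on $\mathbb R$. The result is a box network with $2N+2$ pieces and moderate parameters.

Next we show $\mathcal B\preceq\mathcal G$. Moderate output weights $a(y)$ computed by a circuit can be absorbed into (8). Round them to multiples of a small $\alpha$, append a counter $y'$ to the index, and output $\operatorname{sign}(a(y))V(y)$ if $y'<|a(y)|/\alpha$ and 0 otherwise.

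Consider now any integral (1) over a box of dimension $\operatorname{poly}(b)$ with moderate sides. Suppose that $a$ and $V$ have moderate values and Lipschitz constants, and can be computed to $q$ digits by circuits of size $\operatorname{poly}(b,q)$. A Riemann sum with $2^{\operatorname{poly}(b)}$ nodes then gives a generated network of polynomial size. The same holds with an additional sum over an index of $\operatorname{poly}(b)$ bits. Box networks are a special case.

Finally we show $\mathcal N\preceq\mathcal G$. An ordinary network $f$ of size at most $b$ has moderate values and a moderate Lipschitz constant, and circuits of size $\operatorname{poly}(b,q)$ compute it to $q$ digits. It is approximated by its multilinear interpolant on the grid $\delta\mathbb Z^d\cap K$, where $1/\delta$ is a moderate power of 2.

The hat function $(1-|t|)_+$ is the Fourier transform of the probability density $\varrho(\xi)=(1-\cos\xi)/(\pi\xi^2)$. So the interpolant equals

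$$\sum_yf(y)\int_{\mathbb R^d}\cos\big(\xi\cdot(x-y)/\delta\big)\prod_j\varrho(\xi_j)\,d\xi.$$

Truncating to $|\xi_j|\le\Xi$ changes each integral by $O(d/\Xi)$, so a moderate $\Xi$ suffices. The argument $t$ of the cosine is then bounded by a moderate $U$, and

$$\Big|\cos t-\cos U+\frac12\int_{-U}^U\sin\tau\,\tanh\big(R(t-\tau)\big)d\tau\Big|\le\frac1R.$$

Substituting this with a moderate $R$ gives a constant plus an integral of the kind just treated. □

Theorems 2, 3, 5 and 6 together prove (3). The extra power of the cube has a cost. The first construction above runs in polynomial time, and (8) can count the satisfying assignments of a circuit. Evaluating box networks is therefore #P-hard.

## 5 Conclusions, Discussion, Future Work

The compactness that Le Roux and Bengio expected from continuous networks is real, and it comes from multiplication. A segment of hidden units is a product of two units, and an $m$-simplex is a product of $m+1$. Simplices of unrestricted dimension add exactly one hidden layer, while cubes simulate any depth. In particular, a function that separates tame two-hidden-layer networks from ordinary shallow ones still has a shallow continuous representation, in closed form and with polynomially many parameters.

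These results concern representation, and two limits should be kept in mind. First, our constructions use large output weights that cancel. The sampling bound of Section 1 shows that exponentially large weights are unavoidable in Theorem 4, but we do not know whether gradient descent can find such networks. Second, Theorem 5 requires an accuracy $d^{-C_a}$ whose inverse exceeds the size lower bound. It does not separate two from three hidden layers at constant accuracy, and it does not cross the barriers identified in (Vardi and Shamir, 2020).

A wide gap remains between the simplex and the cube. Is there, for each $L$, a natural family of polytopes whose continuous networks are equivalent to $L$ ordinary hidden layers?

## References

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945.

Chewi, S., Rigollet, P., and Yan, Y. (2025). Gaussian mixture layers for neural networks. Preprint.

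DasGupta, B. and Schnitger, G. (1993). The power of approximating: a comparison of activation functions. In *Advances in Neural Information Processing Systems 5*.

Dyer, M. and Frieze, A. (1988). On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17:967–974.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In *Conference on Learning Theory*.

Feynman, R. (1949). Space-time approach to quantum electrodynamics. *Physical Review*, 76:769–789.

Geuchen, P., Salanevich, P., Schavemaker, O., and Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. Preprint.

Gopal, A. and Trefethen, L. N. (2019). Solving Laplace problems with corner singularities via rational functions. *SIAM Journal on Numerical Analysis*, 57:2074–2094.

Gupta, A., Kamath, P., Kayal, N., and Saptharishi, R. (2016). Arithmetic circuits: a chasm at depth 3. *SIAM Journal on Computing*, 45:1064–1079.

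Ha, D., Dai, A., and Le, Q. (2017). HyperNetworks. In *International Conference on Learning Representations*.

Konovalov, V., Leviatan, D., and Maiorov, V. (2008). Approximation by polynomials and ridge functions of classes of s-monotone radial functions. *Journal of Approximation Theory*, 152:20–51.

Kumar, M. (2020). On the power of border of depth-3 arithmetic circuits. *ACM Transactions on Computation Theory*, 12(1).

Le Roux, N. and Bengio, Y. (2007). Continuous neural networks. In *Artificial Intelligence and Statistics*.

Limaye, N., Srinivasan, S., and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. In *Foundations of Computer Science*.

Mhaskar, H. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177.

Newman, D. (1964). Rational approximation to |x|. *Michigan Mathematical Journal*, 11:11–14.

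Petrushev, P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30:155–189.

Saxena, N. (2008). Diagonal circuit identity testing and lower bounds. In *International Colloquium on Automata, Languages and Programming*.

Shpilka, A. and Wigderson, A. (2001). Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 10:1–27.

Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24. arXiv:2101.12365.

Telgarsky, M. (2017). Neural networks and rational functions. In *International Conference on Machine Learning*.

Vardi, G. and Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. In *Advances in Neural Information Processing Systems 33*. arXiv:2006.00625.
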